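# Lossless Naive Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In naive social learning, an agent combines her neighbors' current beliefs by a fixed rule, without remembering the past or knowing the network. The standard rules count signals repeatedly and so favor central agents. We determine when this can be avoided. For all signal structures satisfying an analyticity condition, we prove a dichotomy. Either one memoryless rule gives every agent, on every network and in every round, the exact Bayesian posterior given all signals that can have reached her, or there is a network on which a single round of rational updating destroys information permanently. For additive noise with any positive continuous density, the first alternative holds unless the log-density is an exponential polynomial or a quadratic plus a periodic function. We also find the order of the loss in exponential families. Out of $N$ signals from a non-Gaussian natural exponential family with one parameter, the equivalent of $\Theta(N^{1/2})$ survive on the worst directed network and $\Theta(N^{2/3})$ on the worst undirected one. For Gaussian signals the corresponding numbers are $8-o(1)$ and $\Theta(N^{1/2})$.

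## 1 Introduction

This paper asks when naive agents can learn exactly as well as Bayesians. Anunrojwong and Sothanaphan [1] study agents who announce whole probability distributions over the state. Each agent multiplies the likelihoods she hears, which is correct in the first round, and keeps doing so afterwards. They show that this richer language removes the blocking effect found by Banerjee et al. [3], and conclude that expressive communication is what protects information. Yet their agents do not reach the right belief. Each signal is counted once for every path along which it travels, so the consensus is weighted by eigenvector centrality and is held with unwarranted certainty.

This failure is usually attributed to the agents' lack of memory and their ignorance of the network. We show that it also depends on the signals. Suppose that agent $j$ observes the state plus Cauchy noise. The reciprocal of the likelihood of a set $U$ of signals is proportional to the polynomial
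$$\prod_{j\in U}\big(1+(\theta-X_j)^2\big).$$
The rule of [1] multiplies the neighbors' polynomials. Take their *least common multiple* instead. In the first round the two rules agree almost surely, so they have the same Bayesian justification. But the second rule counts every signal exactly once, in every round and on every network.

With Gaussian noise there is no such repair. On some strongly connected networks, after one round of correct updating, the beliefs of the entire population are together worth at most eight signals. Our goal is to locate the boundary between these two behaviors and to measure the loss beyond it.

### 1.1 Contributions

Call a rule *lossless* if, on every network, it gives each agent in round $t$ the posterior conditional on all signals within distance $t$ of her. No form of communication can do better. Our Master Theorem 5.4 says that a lossless naive rule exists exactly when the signal structure is not *absorbing*. Informally, a structure is absorbing if some fixed piece of evidence can be added to a sample without making the sample impossible. The theorem allows general state spaces and vector signals.

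For scalar signals we classify the absorbing structures (Theorem 6.1). The case of additive noise reads as follows. An *exponential polynomial* is a finite linear combination of functions $x^re^{\lambda x}$ with $\lambda\in\mathbb C$.

**Theorem 1.1.** *Let $\Theta=\mathbb R$, and let each signal be the state plus independent noise with density $e^{u}$, where $u:\mathbb R\to\mathbb R$ is continuous.*

1. *If $u$ is neither an exponential polynomial nor the sum of a quadratic and a periodic function, then a lossless naive rule exists.*
2. *Otherwise, there is an undirected network on which agents without recall who update rationally in the first round cannot converge almost surely to the full-information posterior, whatever they do afterwards.*

The belief families that make learning models tractable, including the three worked examples in [1], are finite-dimensional exponential families. They fall on the unfavorable side of the dichotomy.

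Our second result measures the loss. An exponential family has an *order* $k\ge2$, the index of the first cumulant beyond the mean that depends on the state. Non-Gaussian natural families with one parameter have order 2. Theorems 7.2 and 8.2 give the number of signals that survive the first round on the worst network with $N$ agents.

| Signals | Directed networks | Undirected networks |
|---|---|---|
| Not absorbing | $N$ | $N$ |
| Exponential family of order $k$ | $\Theta(N^{1/k})$ | $\Theta(N^{k/(2k-1)})$ |
| Gaussian | $8-o(1)$ | $\Theta(N^{1/2})$ |

These results have two limits. First, the general lossless rule is only measurable and assumes exact reports. For Cauchy and Laplace noise it is explicit, and for Laplace noise we show that it tolerates small errors. Second, the last two rows measure what the first-round beliefs jointly contain. They bound everything that agents without recall can do later, but for finite $k$ we do not give a simple rule that extracts this much.

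Section 2 sets up the model and Section 3 collects analytic tools. Section 4 explains how information is destroyed, and Section 5 proves the Master Theorem. Section 6 classifies scalar signals, Section 7 computes the loss, and Section 8 treats Cauchy, Laplace and Gaussian beliefs.

### 1.2 Related Literature

DeMarzo, Vayanos and Zwiebel [6] justify DeGroot averaging as a first-round Bayesian update that is reused forever. Rahimian and Jadbabaie [17] and Anunrojwong and Sothanaphan [1] extend this idea to other signals and to whole beliefs. Their rules aggregate efficiently only on specially balanced networks, and Golub and Jackson [8] characterize when averaging is at least consistent. Molavi, Tahbaz-Salehi and Jadbabaie [14] derive log-linear rules from imperfect recall together with further axioms. Our rules violate their independence of irrelevant alternatives, since the updated odds of two states depend on the reports about other states. Li and Tan [11] obtain correct learning on tree-like unions of cliques from agents who remember their local history. Their rule can fail on networks with interlinked cycles.

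Rational agents who come to agree on beliefs aggregate all information [15], and announced posteriors are generically revealing in finite models [16]. These agents use recall and a model of the network, and their computations can be intractable [10]. Another remedy is to tag each signal with its source [13]. One can then divide out the information common to two beliefs, as in decentralized data fusion [9]. Our Master Theorem says when the common information can be read from the beliefs themselves.

Our negative results rest on the *information confounding* of Dasaratha and He [5]. In their sequential Gaussian model, any number of neighbors with one unobserved common predecessor are worth fewer than four signals. Stolarczyk et al. [19] characterize loss in layered Gaussian networks. In our setting the network is strongly connected, the information disappears from all beliefs at once, and the bounds are sharp over all networks. Our directed example is a variant of the royal family of Bala and Goyal [2].

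Finally, the dichotomy is related to the Koopman–Pitman–Darmois theorem, particularly Dynkin's version in terms of rank [7]. The use of spectral synthesis to study sufficiency comes from Mattner [12], who treats location-scale families. Our question is whether two overlapping samples can be merged from their sufficient statistics, and its answer includes a periodic class that is not exponential.

## 2 Model

### 2.1 Social Network

A *network* is a strongly connected directed graph $G$ on $[N]=\{1,\dots,N\}$ with a self-loop at every node. Agent $i$ hears her in-neighbors $N(i)$, a set that includes $i$. The network is *undirected* if hearing is mutual. Let $N_t(i)$ be the set of agents with a path of length at most $t$ to $i$.

### 2.2 Signals and Beliefs

The state $\theta$ lies in a Polish space $\Theta$, and the common prior has full support. Given $\theta$, the signals $X_j$ are independent with a common density $p(x\mid\theta)$ on a connected open subset $\Omega$ of a Euclidean space. We assume that $p$ is positive, jointly continuous, and not constant in $\theta$. All states then induce the same null sets, so "almost surely" is unambiguous. Unequal signal quality can be modeled by making quality a coordinate of the signal.

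For $U\subseteq[N]$, let $f_U$ be the posterior given $(X_j)_{j\in U}$. Thus $f_\varnothing$ is the prior and $f_{[N]}$ is the *full-information posterior*.

Fix $\theta_0\in\Theta$. Let $V$ be the closed linear span, under locally uniform convergence on $\Omega$, of the functions
$$x\mapsto\log\frac{p(x\mid\theta)}{p(x\mid\theta_0)},\qquad\theta\in\Theta.$$

**Definition 2.1.** The signal structure is *regular* if the real-analytic members of $V$ are dense in $V$. Its *rank* $d\in\{1,2,\dots,\infty\}$ is the dimension of $V$ modulo constants.

Finite rank means that the signals form an exponential family. Every density that is analytic in $x$ is regular. So is every structure in Theorem 1.1, as Section 6.2 shows. We assume regularity throughout.

### 2.3 Belief Updates

Agent $i$ starts with the belief $f_i^{(0)}=f_{\{i\}}$.

**Definition 2.2.** A *naive rule* is a Borel map $F$ from finite multisets of beliefs to beliefs, applied by
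$$f_i^{(t+1)}=F\big(\{f_j^{(t)}:j\in N(i)\}\big).$$
It is *lossless* if $f_i^{(t)}=f_{N_t(i)}$ almost surely for every network and all $i$ and $t$.

A naive rule does not use the network, its size, the date or anyone's identity. The agent does not even remember her own signal.

Our negative results cover a much larger class. A *protocol without recall* has $f_i^{(1)}=f_{N(i)}$, and its later beliefs are arbitrary measurable functions of the previous round's beliefs. These functions may depend on $G$, $i$ and $t$. The class contains the rule of [1], as well as memoryless Bayesians who know the network. Everything such a protocol produces, including its limit, is a function of $(f_{N(i)})_{i\in[N]}$.

## 3 Mathematical Preliminaries

### 3.1 Analytic Maps

We use maps from a connected open subset of a Euclidean space into $\mathbb R^{\mathbb N}$ whose coordinates are analytic. An analytic function that vanishes on a set of positive measure vanishes identically. Applying this to minors shows that the differential of such a map attains its maximal rank on an open set of full measure.

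Near a point of maximal rank, finitely many coordinates already attain that rank, and projection onto them is injective on the image of the differential. Local arguments therefore reduce to finite-dimensional calculus.

### 3.2 Spectral Synthesis

**Theorem 3.1** (Schwartz [18]). *Let $V$ be a translation-invariant space of continuous complex functions on $\mathbb R$ that is closed under locally uniform convergence. Then the functions $x^re^{\lambda x}$ that lie in $V$ span a dense subspace of $V$.*

### 3.3 Distances and Expansions

Write $\mu+c$ for the translate of a measure $\mu$ by $c$. The squared Hellinger distance is $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is subadditive over products, does not increase under measurable maps, and is at most $\int|d\mu-d\nu|$. The total variation distance between probability measures is at most $H$.

We need the Edgeworth expansion in total variation [4, Theorem 19.5] in a uniform form. Below, $\kappa_r$ denotes the $r$th cumulant tensor.

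**Lemma 3.2.** *Consider a family of laws on $\mathbb R^d$ with a uniformly bounded exponential moment. Suppose their $d$-fold convolutions all dominate $\varepsilon g$, for one $\varepsilon>0$ and one smooth compactly supported density $g$. Let $\nu$ be the law of $m^{-1/2}\sum_{j\le m}(Z_j-\mathbb EZ_j)$ for independent draws from one member. For every $r$ there are $J$ and $C$, common to the family, such that $\nu$ is within $Cm^{-r}$ in total variation of*
$$\psi(y)=\gamma(y)\Big(1+\sum_{j=1}^Jm^{-j/2}\pi_j(y)\Big).$$
*Here $\gamma$ is the centered Gaussian density with covariance $\kappa_2$, and $\pi_j$ is a polynomial of degree at most $3j$ whose coefficients are smooth functions of $\kappa_2,\dots,\kappa_{j+2}$.*

*Proof.* The domination makes $\kappa_2$ uniformly nondegenerate. The expansion of characteristic functions [4, Section 9] gives
$$|\hat\nu(t)-\hat\psi(t)|\le Cm^{-(J+1)/2}e^{-c|t|^2}\qquad\text{for }|t|\le t_0\sqrt m,$$
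with constants depending only on the moment and covariance bounds.

Split the sample into groups of $d$, each of whose sums is drawn from $g$ with probability $\varepsilon$. Discard the event that no group is drawn from $g$, which has probability $O(e^{-cm})$. For $|t|\ge t_0\sqrt m$, the Fourier transform of the remaining measure is at most $Cm|\hat g(t/\sqrt m)|e^{-cm}$. By Fourier inversion, its density is uniformly within $Cm^{-(J+1)/2}$ of $\psi$.

Integrate over $|y|\le m^{1/12}$ and take $J$ large. Outside this ball, both $\nu$ and $|\psi|$ have mass smaller than any power of $1/m$. ∎

## 4 Understanding the Model

### 4.1 Beliefs as Sums

Choose analytic functions $\varphi_1,\varphi_2,\ldots\in V$ with dense span, and let $\Phi=(\varphi_1,\varphi_2,\dots)$. Put
$$Z_j=\Phi(X_j),\qquad Z_U=\sum_{j\in U}Z_j,\qquad S_m(x_1,\dots,x_m)=\sum_{j=1}^m\Phi(x_j).$$
Let $\mu_m$ be the law of $Z_1+\dots+Z_m$ under $\theta_0$, with $\mu_0=\delta_0$.

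Two finite samples give the same posterior exactly when every log-likelihood ratio has the same sum over both. By linearity and closure, this holds exactly when $\Phi$ has the same sum over both. The correspondence between $Z_U$ and $f_U$ is Borel in both directions, because a continuous map on a $\sigma$-compact space has a Borel section and a Borel injection has a Borel inverse. We therefore identify $f_U$ with $Z_U$.

**Definition 4.1.** We say that $\mu_m$ *absorbs* a vector $c\ne0$ if $\mu_m$ and $\mu_m+c$ are not mutually singular. The signal structure is *absorbing* if this happens for some $m$ and $c$.

Diffeomorphisms preserve null sets. So $\mu_m$ absorbs $c\neq0$ whenever $S_m\circ y=S_m+c$ for some diffeomorphism $y$ between nonempty open subsets of $\Omega^m$.

### 4.2 Destruction of Information

Absorption allows evidence to be moved from one group of agents to another without being detected.

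**Lemma 4.2.** *Let $\mu_m$ absorb $c$. Take disjoint blocks of $m$ agents with signs $\sigma_b=\pm1$, where $\sum_b\sigma_b\ne0$. Let $Y$ be a Borel function of the block sums and of the signals outside the blocks. Suppose $Y$ is unchanged when $\sigma_bc$ is added to the sum of each block $b$. Then $Z_{[N]}$ is not almost surely a Borel function of $Y$.*

*Proof.* Let $T$ denote this shift. The measure $\mu_m$ also absorbs $-c$, and finite products of nonsingular pairs are nonsingular. So the joint law of the block sums and outside signals is not singular to its image under $T$. Hence every set of full measure contains some pair $w,Tw$. These two points have the same $Y$, but their totals differ by $c\sum_b\sigma_b\neq0$. ∎

Call a network *balanced* if its nodes carry signs $\pm1$ that sum to zero over every in-neighborhood.

**Example 4.3.** The *court* has $n_+\ge2$ positive followers on a directed cycle and two negative royals. Each follower hears herself, her predecessor and both royals. Each royal hears herself and follower 1.

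The *club* is undirected. It has $\ell$ negative hubs forming a clique, and each hub has $\ell$ positive leaves of her own.

Both networks are balanced.

The *$m$-fold blow-up* of a network replaces each node by a block of $m$ agents. Each agent hears everyone in the blocks that her node heard. In the blow-up of a balanced network, the shift in Lemma 4.2 changes no first-round belief.

## 5 Merging of Beliefs

An agent who hears $Z_U$ and $Z_W$ needs $Z_{U\cup W}=Z_U+Z_W-Z_{U\cap W}$. We show that absorption is the only obstacle to recovering the last term. The first step is that, without absorption, a belief has essentially only countably many decompositions into signals. The second step uses the independence of $Z_{U\setminus W}$ and $Z_{W\setminus U}$ to select the common part.

### 5.1 Decomposing a Belief

Let $\rho\ge1$ be the maximal rank of $d\Phi$. The rank of $dS_m$ is at most $m\rho$.

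**Lemma 5.1.** *If the maximal rank of $dS_m$ is less than $m\rho$ for some $m$, then the signal structure is absorbing.*

*Proof.* Let $T_x$ be the image of $d\Phi(x)$, so that the image of $dS_m$ is $T_{x_1}+\dots+T_{x_m}$. Take the least $m$ as in the statement. Let $E$ be the image of $dS_{m-1}$ at a point where it has dimension $(m-1)\rho$. Then $T_x\cap E\ne0$ whenever $\dim T_x=\rho$.

Let $O$ be the open set on which $\dim T_x$ and $\dim(T_x+E)$ are both maximal. On $O$, the subspace $K_x=T_x\cap E$ has constant positive dimension and varies continuously. Let $E'\subseteq E$ be the span of all $K_x$ with $x\in O$. Choose $x_1,\dots,x_M\in O$ with $K_{x_1}+\dots+K_{x_M}=E'$. By continuity, this equality persists near $(x_1,\dots,x_M)$.

A fixed nonzero $c\in E'$ thus lies in the image of $dS_M$ throughout an open set. On a smaller open set $dS_M$ has constant rank, so there is a smooth vector field $\xi$ with $dS_M\,\xi=c$. The flow of $\xi$ for a short time $s>0$ is a diffeomorphism between open sets that adds $sc$ to $S_M$. ∎

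In the next two lemmas, $n$ is a positive integer or $\infty$.

**Lemma 5.2.** *Suppose $dS_m$ has maximal rank $m\rho$ for all finite $m\le n$.*

1. *For each such $m$ there are Borel maps $h_1,h_2,\dots$ such that, almost surely, $(Z_1,\dots,Z_m)=h_l(Z_1+\dots+Z_m)$ for some $l$.*
2. *If $0\le a<m$, then $\mu_m$ is singular to every translate of $\mu_a$.*

*Proof.* Cover almost all of $\Omega^m$ by countably many charts with the following property: for some projection $L$ onto $m\rho$ coordinates, $LS_m$ is a submersion with connected fibers.

The differential of $(\Phi(x_1),\dots,\Phi(x_m))$ has rank at most $m\rho$, and its kernel lies in that of $d(LS_m)$. The two kernels therefore coincide. So on each chart this tuple is a continuous function of $LS_m$, which proves (1).

For (2), the map $LS_a$ has rank less than $m\rho$ everywhere. By Sard's theorem, $L(S_a(\Omega^a)+c)$ is a null set, and so is its preimage under the submersion $LS_m$. Hence $\mu_m$ vanishes on the $\sigma$-compact set $S_a(\Omega^a)+c$, which carries $\mu_a+c$. ∎

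### 5.2 Master Theorem

**Lemma 5.3.** *Suppose that conclusion (1) of Lemma 5.2 holds. Suppose also that $\mu_{a'}$ is singular to $\mu_a+c$ for all finite $a,a'\le n$ and all $c\ne0$. Then there is one Borel map $J$ such that*
$$J(Z_U,Z_W)=Z_{U\cup W}\quad\text{almost surely}$$
*for all finite sets $U,W$ of size at most $n$.*

*Proof.* Draw a triple $\tau=(a_1,b,a_2)$ of nonnegative integers, giving positive probability to every triple with $a_1+b\le n$ and $a_2+b\le n$. Given $\tau$, draw $A_1,B,A_2$ independently from $\mu_{a_1},\mu_b,\mu_{a_2}$. Put
$$Y=(Y_1,Y_2)=(A_1+B,\ A_2+B).$$
Let $(\tau',A_1',B',A_2')$ be a conditionally independent copy of $(\tau,A_1,B,A_2)$ given $Y$. We will show that $B=B'$ almost surely.

Taking partial sums of the maps $h_l$ gives countably many Borel maps $g_l$ such that $B$ lies almost surely in both $\{g_l(Y_1)\}_l$ and $\{g_l(Y_2)\}_l$. Since $(B',Y)$ has the same law as $(B,Y)$, almost surely
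$$B'=g_l(Y_1)=g_{l'}(Y_2)\quad\text{for some }l,l'.$$

Condition on $(\tau,B)$. Then $Y_1$ and $Y_2$ are independent. Two independent random variables can coincide, outside a null event, only at an atom of their laws. So $B'$ lies in a countable set determined by $(\tau,B)$, and the conditional law of $(\tau',B')$ is purely atomic.

Conditioning further on $(\tau',B')$ is therefore conditioning on an event of positive probability. It follows that, given $(\tau,B,\tau',B')$, the law of $A_1$ is absolutely continuous with respect to $\mu_{a_1}$. By symmetry, under the same conditioning the law of $A_1'$ is absolutely continuous with respect to $\mu_{a_1'}$. But
$$A_1'=A_1+(B-B'),$$
and the conditioning fixes $B-B'$. The singularity hypothesis forces $B=B'$.

A random variable that equals a conditionally independent copy of itself given $Y$ is a Borel function $\beta(Y)$. Every triple has positive probability, so $B=\beta(Y)$ almost surely for each fixed triple. Take $J(y_1,y_2)=y_1+y_2-\beta(y_1,y_2)$. ∎

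**Theorem 5.4** (Master Theorem). *For a regular signal structure, the following are equivalent.*

1. *There is a lossless naive rule.*
2. *On every network, Bayesian agents with perfect recall, who know the network and announce their beliefs, hold $f_{N_t(i)}$ in every round.*
3. *On every undirected network, the beliefs $(f_{N(i)})_{i\in[N]}$ determine $f_{[N]}$ almost surely.*
4. *The signal structure is not absorbing.*

*Proof.* (4)⇒(1). Lemma 5.1 shows that Lemma 5.2 applies with $n=\infty$. The singularity required in Lemma 5.3 follows from Lemma 5.2(2) when $a\ne a'$, and from (4) when $a=a'$.

Let $F$ sort its arguments lexicographically and merge them one at a time with $J$. If the result is not a belief, let $F$ return the prior. Almost surely, the identity of Lemma 5.3 holds for all $U,W\subseteq[N]$ at once. On that event $F(\{Z_{U_1},\dots,Z_{U_r}\})=Z_{U_1\cup\dots\cup U_r}$, and (1) follows by induction on $t$.

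(1)⇒(2). Suppose the claim holds through round $t$. What agent $i$ knows in round $t+1$ is a function of the signals in $N_{t+1}(i)$. Through $F$, it determines the posterior given those signals. By the tower property, this posterior is her belief.

(1)⇒(3). Run $F$ from the first-round beliefs until round $N$.

For the remaining implications, suppose that $\mu_m$ absorbs $c$. We show that (3) and (2) both fail.

For (3), take the $m$-fold blow-up of the club with $\ell=2$. It has four positive blocks and two negative ones, so Lemma 4.2 applies to the first-round beliefs.

For (2), take blocks $U_1,U_2,W$ of size $m$ and three further agents $v_1,v_2,o$. Join $v_r$ by undirected edges to $o$ and to all of $U_r\cup W$. Then $N_2(o)=[N]$. What $o$ knows in round 2 is determined by the signals of $o,v_1,v_2$ and the two sums $Z_{U_r}+Z_W$. Apply Lemma 4.2 with signs $+,+,-$. ∎

The rule constructed here merges any sets of signals correctly. It therefore remains exact if links fail or change over time, or if only some agents receive signals. In the other direction, Lemma 4.2 needs no regularity. It applies, for example, to discrete signals, where two values that induce different beliefs already give absorption.

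## 6 Classification of Signals

### 6.1 Scalar Case

Let $\Omega$ be an interval, so that $\Phi$ is a curve. Call the signal structure *helical* if one arc of this curve is a nonzero translate of another. That is, $\Phi(y(x))=\Phi(x)+c$ for some $c\ne0$ and some diffeomorphism $y$ between open subintervals of $\Omega$.

**Theorem 6.1.** *A regular structure with scalar signals is absorbing if and only if it has finite rank or is helical. More precisely:*

1. *If $d<\infty$, then $\mu_d$ absorbs some vector.*
2. *If $2m\le d$, then $dS_m$ has maximal rank $m$. If in addition $\mu_m$ absorbs some vector, the structure is helical.*

*Proof.* Helical structures are absorbing with $m=1$, so it suffices to prove (1) and (2). Note that the vectors $\Phi'(x)$ span a space of dimension $d$.

If $d<\infty$, then $S_d$ maps into a $d$-dimensional affine space and is a local diffeomorphism at some point. So $\mu_d$ absorbs all small nonzero vectors parallel to that space. This is (1).

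Now let $2m\le d$. We first claim that the $2m$ vectors $\Phi'(x_j),\Phi''(x_j)$ are linearly independent on an open set $R\subseteq\Omega^m$ of full measure. By analyticity, one point suffices, and we find it by induction.

The vectors at $m-1$ points span a space $E$ of dimension at most $d-2$. So there are continuous linear functionals $L_1,L_2$ vanishing on $E$ such that $L_1\Phi'$ and $L_2\Phi'$ are linearly independent functions. Being analytic, they have nonzero Wronskian at some $x_m$. There $\Phi'$ and $\Phi''$ are independent modulo $E$. This proves the claim and the statement about rank.

Suppose $\mu_m$ absorbs $c$. Then $S_m(x)+c\in S_m(R)$ for a set of $x\in R$ of positive measure. Cover $R$ by countably many open sets $O$ on which some $m$ coordinates $LS_m$ form an analytic diffeomorphism. For one such $O$, the analytic map
$$y(x)=(LS_m|_O)^{-1}\big(L(S_m(x)+c)\big)$$
satisfies
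$$S_m(y(x))=S_m(x)+c\tag{1}$$
on a set of positive measure, and hence on a ball in $R$. Since $dS_m(x)$ is injective there, $dy$ is invertible.

Apply $\partial_i\partial_j$ to (1), with $i\ne j$:
$$\sum_{k=1}^m\Big(\Phi''(y_k)\,\partial_iy_k\,\partial_jy_k+\Phi'(y_k)\,\partial_i\partial_jy_k\Big)=0.$$
Because $y(x)\in R$, every product $\partial_iy_k\,\partial_jy_k$ vanishes identically. By analyticity, each $y_k$ depends on at most one variable. As $dy$ is invertible, we may reorder so that $y_k=y_k(x_k)$ with $y_k'\neq0$.

Equation (1) now says that the functions $\Phi(y_k(x_k))-\Phi(x_k)$, which depend on separate variables, sum to $c$. Each is therefore constant, and at least one is nonzero. ∎

This also quantifies how expressive beliefs must be: their number of parameters must be proportional to the population.

**Corollary 6.2.** *Let a regular structure with scalar signals have finite rank $d$ and not be helical. Then one naive rule is lossless on all networks with $N\le d/2$. On some undirected network with $N=6d$, no protocol without recall converges almost surely to $f_{[N]}$.*

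*Proof.* For the first statement, apply Lemmas 5.2 and 5.3 with $n=\lfloor d/2\rfloor$, and build $F$ as before. For the second, apply Lemma 4.2 to the $d$-fold blow-up of the club with $\ell=2$. ∎

### 6.2 Location Case

*Proof of Theorem 1.1.* Here $V$ is the closed span of the functions $u(\cdot-\theta)-u(\cdot)$, so it is translation invariant. Theorem 3.1, applied to its complexification, shows that the structure is regular.

The rank is finite exactly when the translates of $u$ span a finite-dimensional space. By Theorem 3.1 again, this means that $u$ is an exponential polynomial. By Theorems 5.4 and 6.1, it remains to identify the helical structures of infinite rank.

In such a structure, $\varphi(y(x))-\varphi(x)$ is constant on an interval for every $\varphi$ in the complexification of $V$. This space contains infinitely many functions $x^re^{\lambda x}$, and with each it contains those with smaller $r$. So it contains one of the following.

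- The function $x$. Then $y-x$ is constant.
- Two functions $e^{\lambda x},e^{\lambda'x}$ with distinct nonzero exponents. Differentiating gives $y'e^{\lambda(y-x)}=1=y'e^{\lambda'(y-x)}$, so $y-x$ is constant.
- Both $e^{\lambda x}$ and $xe^{\lambda x}$ with $\lambda\neq0$. Differentiating both identities gives $1+\lambda y=1+\lambda x$.

In every case $y=x+h$, and $h\ne0$ because $c\ne0$. By analyticity and density, $\varphi(x+h)-\varphi(x)$ is constant on all of $\mathbb R$ for every $\varphi\in V$.

Put $D(x)=u(x+h)-u(x)$. Then $D(x-\theta)-D(x)$ is independent of $x$ for every $\theta$, so the continuous function $D$ is affine. Hence $u$ is a quadratic plus an $h$-periodic function.

Conversely, suppose $u$ has this form. Integrability of $e^u$ forces a nonzero quadratic coefficient. Then $D$ is affine and nonconstant, and $y=x+h$ shows that the structure is helical. ∎

## 7 Loss in Exponential Families

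### 7.1 Effective Sample Size

Let $\Theta$ be an open interval, and let
$$p(x\mid\theta)=h(x)\exp\big(\eta(\theta)\cdot\Phi(x)-\Lambda(\eta(\theta))\big).$$
We now take $\Phi:\Omega\to\mathbb R^d$ to be analytic, with coordinates that are linearly independent modulo constants. The curve $\eta$ is smooth, lies in the interior of the natural parameter space, and lies in no affine hyperplane. On a given network, the first-round beliefs are equivalent to the sums $Z_{N(i)}$. Let $\mathbb P_\theta^G$ be their joint law.

**Definition 7.1.** The *effective sample size* at $\theta_0$ is $N_{\rm eff}(G)=\delta^{-2}$, where $\delta$ is the infimum of $|\theta-\theta_0|$ over those $\theta$ for which $\mathbb P_\theta^G$ and $\mathbb P_{\theta_0}^G$ have total variation distance at least $1/2$.

The *order* $k$ is the least $r\ge2$ for which the cumulant $\kappa_r(\theta)$ of $Z_1$ is not constant on $\Theta$.

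On the complete network, $N_{\rm eff}=\Theta(N)$. On any network, no protocol without recall can reliably distinguish $\theta_0$ from states closer than $N_{\rm eff}^{-1/2}$.

**Theorem 7.2.** *Let the order $k$ be finite, with $\kappa_k'(\theta_0)\ne0$. As $N\to\infty$,*
$$\min_{G}N_{\rm eff}(G)=\Theta\big(N^{1/k}\big),\qquad \min_{G\ \mathrm{undirected}}N_{\rm eff}(G)=\Theta\big(N^{k/(2k-1)}\big).$$
*The minima are over networks with $N$ agents, and the constants depend only on the family and $\theta_0$.*

Infinite order is exactly the Gaussian case. Indeed, $\kappa_r'=\nabla^{r+1}\Lambda(\eta)[\eta']$. If this vanishes for all $r\ge2$, then the analytic function $\nabla^3\Lambda(\cdot)[\eta'(\theta)]$ vanishes identically for each $\theta$. The vectors $\eta'(\theta)$ span $\mathbb R^d$, so $\Lambda$ is quadratic. When $d=1$, constancy of $\kappa_2$ already makes $\Lambda$ quadratic, so every other family with $d=1$ has order 2.

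**Example 7.3.** Every finite order occurs. Let $\Phi(x)=x\in\mathbb R^2$ and $\eta(\theta)=(\cos\theta,\sin\theta)$. Let $\gamma$ be the standard Gaussian density. There is a bounded linear combination $b$ of functions $e^{-\alpha|x|^2}$, $\alpha\ge0$, such that
$$(b*\gamma)(\eta)=\big(e^{-|\eta|^2/4k}-e^{-1/4k}\big)^k.$$
Take $h=\gamma\,(1+\varepsilon b)$ with $\varepsilon>0$ small. Then $\Lambda(\eta)=|\eta|^2/2+\log(1+\varepsilon\, b*\gamma)$. On the unit circle the second term vanishes to order $k$, and its $k$th derivative is a nonzero constant times $\eta^{\otimes k}$.

### 7.2 Lower Bound

Large neighborhoods reveal the state through their sums. If neighborhoods are small, there are many different ones, and they reveal the state through the $k$th cumulant. We make this precise for every network.

Let $a_i\in\mathbb R^N$ be the indicator of $N(i)$, and put $s_i=|N(i)|$ and $\Delta=\max_is_i$. Let $R$ be the span of the $a_i$, and let $P$ be the orthogonal projection onto $R$. Define
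$$D_r=\sum_{j=1}^Ne_j^{\otimes r},\qquad Q_r=\|P^{\otimes r}D_r\|^2,$$
using the Euclidean norm on tensors. In particular $Q_1=\|P\mathbf 1\|^2$.

**Lemma 7.4.**

1. *We have $Q_1\ge\Delta$. If $G$ is undirected, then $Q_1^2\ge\sum_is_i$.*
2. *For $r\ge2$ and $s\ge1$, we have $Q_r\ge s^{1-r}\,\#\{i:s_i\le s\}$.*

*Proof.* For nonzero $a\in R$, we have $Q_1\ge\langle\mathbf 1,a\rangle^2/\|a\|^2$. The choice $a=a_i$ gives $Q_1\ge s_i$. If $G$ is undirected, then $a=\sum_ia_i$ has entries $s_j$, which gives $Q_1\ge\sum_is_i/\Delta$. Multiplying the two bounds proves (1).

For (2), list the agents with $s_i\le s$ and apply Gram–Schmidt to their vectors $a_i$. Let $n_i$ be the number of members of $N(i)$ that lie in no earlier neighborhood on the list. Because of the self-loops, $\sum_in_i\ge\#\{i:s_i\le s\}$.

Suppose $n_i\ge1$. The residual of $a_i$ equals 1 at these $n_i$ coordinates. Let $w_i$ be its squared norm and $b_i$ its normalization, and put $t_i=\sum_{j\in N(i)}b_{ij}^2$. Then $t_i\ge n_i/w_i$. By Cauchy–Schwarz, also $t_i\ge\langle a_i,b_i\rangle^2/s=w_i/s$. Hence $t_i^2\ge n_i/s$.

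The tensors $a_i^{\otimes(r-2)}\otimes b_i\otimes b_i$ lie in $R^{\otimes r}$ and are mutually orthogonal. Each has squared norm at most $s^{r-2}$ and inner product at least $t_i$ with $D_r$. Bessel's inequality gives $Q_r\ge\sum_in_i/s^{r-1}$. ∎

**Lemma 7.5.** *There are constants $c,C>0$ such that $N_{\rm eff}(G)\ge c(Q_1+Q_k)$ whenever $Q_1+Q_k\ge C$.*

*Proof.* Suppose an observable statistic has variance $O(Q)$ near $\theta_0$, and that its mean moves by at least a constant times $Q|\theta-\theta_0|$. For large $Q$, Chebyshev's inequality then gives $N_{\rm eff}\ge cQ$. We construct two such statistics.

Since $\kappa_k'(\theta_0)\neq0$, we have $\eta'(\theta_0)\ne0$, and so $\kappa_1'=\kappa_2\eta'\ne0$ at $\theta_0$. Choose a vector $\xi$ such that the first and $k$th cumulants of $Y_j=\xi\cdot Z_j$ both have nonzero derivative at $\theta_0$. The vector $PY$ is observable. The statistic $\langle P\mathbf 1,Y\rangle$ has mean $Q_1\mathbb E_\theta Y_1$ and variance $Q_1\operatorname{Var}_\theta Y_1$, which handles $Q_1$.

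For $Q_k$, let $P_0$ be the projection onto $R_0=R\cap\mathbf 1^\perp$, and put $T=P_0^{\otimes k}D_k$. The difference $P-P_0$ is a rank-one projection, and applying it in one slot of $D_k$ gives a tensor of norm 1. Replacing $P$ by $P_0$ one slot at a time therefore shows that
$$\|T\|\ge\sqrt{Q_k}-k.$$

Let $K_\theta(t)=\sum_r\lambda_r(\theta)t^r/r!$ be the cumulant generating function of $Y_1$. Let $M_\theta$ be the $k$th derivative tensor at $t=0$ of
$$t\mapsto\exp\Big(t\cdot Y-\sum_jK_\theta(t_j)\Big),\qquad t\in\mathbb R^N,$$
and put $W_\theta=\langle T,M_\theta\rangle$. Since $T\in R_0^{\otimes k}$, only $t\in R_0$ matters. For such $t$, the quantity $t\cdot Y$ is observable, and the term $\lambda_1(\theta)\sum_jt_j$ vanishes. The cumulants $\lambda_2,\dots,\lambda_{k-1}$ do not depend on $\theta$. So $W_{\theta_0}$ is observable and
$$W_{\theta_0}=W_\theta+\big(\lambda_k(\theta)-\lambda_k(\theta_0)\big)\|T\|^2.$$

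Each entry of $M_\theta$ is a product, over its distinct indices $j$, of polynomials in $Y_j$. These polynomials have mean zero under $\theta$, because $\mathbb E_\theta e^{tY_j-K_\theta(t)}=1$. Entries with different index sets are thus uncorrelated, and each index set occurs in at most $k^k$ entries. It follows that $\mathbb E_\theta W_\theta=0$ and $\operatorname{Var}_\theta W_\theta\le C\|T\|^2$. So $W_{\theta_0}$ is a statistic of the required kind with $Q=\|T\|^2$. ∎

*Proof of the lower bounds in Theorem 7.2.* Lemma 7.4 with $s=\Delta$ gives
$$Q_1+Q_k\ge\Delta+N\Delta^{1-k}\ge N^{1/k}.$$
For undirected $G$, take $s=N^{1/(2k-1)}$. If at least half the agents have $s_i\le s$, then $Q_k\ge\frac12N^{k/(2k-1)}$. Otherwise $Q_1\ge\sqrt{Ns/2}\ge\frac12N^{k/(2k-1)}$. Apply Lemma 7.5. ∎

### 7.3 Upper Bound

In a large block, a small change of state is almost a translation of the block sum, and a balanced network hides translations. Let $\nu_\theta$ be the law of $m^{-1/2}\sum_{j\le m}(Z_j-\kappa_1(\theta))$ under $\theta$.

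**Lemma 7.6.** *For $\theta$ near $\theta_0$, $|w|\le1$ and large $m$,*
$$H^2(\nu_\theta+w,\ \nu_{\theta_0})\le C\big(|w|^2+(\theta-\theta_0)^2m^{2-k}+m^{-2k}\big).$$

*Proof.* The map $S_d$ is a submersion at some point, and $p$ is positive and continuous. So Lemma 3.2 applies uniformly near $\theta_0$. Take $r=2k$, and let $\psi_\theta$ be the resulting expansion. At a cost of $Cm^{-2k}$ and a constant factor, we may replace the two laws by $\psi_\theta(y-w)$ and $\psi_{\theta_0}(y)$ restricted to $|y|\le m^{1/12}$.

On this ball $m^{-j/2}\pi_j(y-w)=O(m^{-j/4})$, so the polynomial factor lies in $[1/2,2]$. Hence the gradient of $\sqrt{\psi_\theta(y-w)}$ in $w$ is at most $Ce^{-c|y|^2}$. Its derivative in $\theta$ is at most $Cm^{1-k/2}e^{-c|y|^2}$. For $k=2$ this is immediate. For $k\ge3$ it holds because $\gamma$ and $\pi_1,\dots,\pi_{k-3}$ do not depend on $\theta$. Integrating these bounds proves the lemma. ∎

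*Proof of the upper bounds in Theorem 7.2.* Take the $m$-fold blow-up of a balanced network with $n_+$ positive and $n_-$ negative nodes. Attach $n_0$ further agents by undirected edges to bring the population to $N$.

Let $\delta=|\theta-\theta_0|$ and $v=\kappa_1(\theta)-\kappa_1(\theta_0)$. Under $\theta$, subtract $\sigma_bmv$ from the sum of each block $b$. No first-round belief changes. After centering at $m\kappa_1(\theta_0)$ and dividing by $\sqrt m$, a positive block has law $\nu_\theta$ and a negative block has law $\nu_\theta+2\sqrt m\,v$. Under $\theta_0$ every block has law $\nu_{\theta_0}$. Each further agent contributes $O(\delta^2)$ to $H^2$. So, for $\delta\le c/\sqrt m$,
$$H^2(\mathbb P_\theta^G,\mathbb P_{\theta_0}^G)\le C\delta^2\big(n_+m^{2-k}+n_-m+n_0\big)+C(n_++n_-)m^{-2k}.$$
In both cases below the last term tends to zero, and therefore
$$N_{\rm eff}(G)\le C\big(n_+m^{2-k}+n_-m+n_0\big).$$

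For the court, take $m=\lfloor N^{1/k}\rfloor$ and $n_+=\lfloor N/m\rfloor-2$. Then $n_-=2$ and $n_0<m$, so $N_{\rm eff}=O(N^{1/k})$.

For the club, take $m=\lfloor N^{1/(2k-1)}\rfloor$ and the largest $\ell$ with $m\ell(\ell+1)\le N$. Then $\ell=\Theta(m^{k-1})$, $n_+=\ell^2$, $n_-=\ell$ and $n_0=O(m\ell)$. So $N_{\rm eff}=O(m^k)=O(N^{k/(2k-1)})$. ∎

## 8 Applications

### 8.1 Cauchy Beliefs

Suppose a planner seeds some agents with Cauchy signals $X_j$ of arbitrary scales $\sigma_j>0$ and leaves the others uninformed. A seed announces the polynomial $\sigma_j^2+(\theta-X_j)^2$, which is proportional to the ratio of the prior to her belief. An uninformed agent announces 1.

Distinct seeds have coprime polynomials almost surely. So taking least common multiples, which Euclid's algorithm computes, is lossless. After a number of rounds equal to the diameter, everyone holds the posterior given all the seeds. The placement of the seeds affects only the waiting time. There is no blocking, no advantage to centrality and no overconfidence.

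### 8.2 Laplace Beliefs

With noise density $\frac12e^{-|x|}$, the log-likelihood of a list of points $x_j$ is $-\sum_j|\theta-x_j|$ up to a constant. Its kinks are the points, and the lossless rule takes the union of the kinks.

This rule does not need exact reports. Suppose that each neighbor's log-likelihood is heard with an arbitrary error of at most $\varepsilon$, uniformly in $\theta$ and up to an additive constant. The listener decodes it as any list whose log-likelihood is within $\varepsilon$ of what she heard. She then goes through the decoded points, keeping each one that is farther than $\sqrt\varepsilon$ from all points she already holds.

**Proposition 8.1.** *Let $\varepsilon\le(4N)^{-2}$. With probability at least $1-N^2\sqrt\varepsilon$, for all $i$ and $t$, agent $i$'s log-likelihood in round $t$ is uniformly within $2N^2\varepsilon$ of that of the signals in $N_t(i)$.*

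*Proof.* The log-likelihoods of the sent and decoded lists differ by a function of oscillation at most $4\varepsilon$. So the lists have equal length. Between the $j$th smallest points of the two lists, the slopes differ by at least 2 in a fixed direction. Hence those points are within $2\varepsilon$ of each other.

With the stated probability, all signals are more than $2\sqrt\varepsilon$ apart. On this event we claim, by induction on $t$, that agent $i$ holds exactly one copy of each $X_j$ with $j\in N_t(i)$, displaced by at most $2\varepsilon\operatorname{dist}(j,i)$. Indeed, every decoded copy is displaced by at most $2N\varepsilon$. Two copies of one signal are then within $4N\varepsilon\le\sqrt\varepsilon$, while copies of different signals are more than $\sqrt\varepsilon$ apart. So each signal is kept exactly once, on its first arrival, which is along a shortest path. Summing the displacements gives the bound. ∎

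Thus $O(\log N)$ digits of accuracy in the log-belief suffice, although the accuracy is needed at all states, including unlikely ones.

### 8.3 Gaussian Beliefs

Finally, let $X_j\sim\mathcal N(\theta,1)$, so that a belief is an opinion together with a confidence. The first-round beliefs reveal exactly $PX$. Its sufficient statistic is
$$\langle P\mathbf 1,X\rangle/Q_1\sim\mathcal N(\theta,1/Q_1).$$
So society as a whole retains the equivalent of exactly $Q_1$ signals.

**Theorem 8.2.** *The minimum of $Q_1$ over networks with $N\geq4$ agents is at most 8, and it tends to 8 as $N\to\infty$. Over undirected networks, the minimum lies between $\sqrt N$ and $6\sqrt N+1$.*

*Proof.* In a balanced network the sign vector $\sigma$ is orthogonal to $R$. This remains true if we attach $n_0$ further agents with sign 0. Hence
$$Q_1\le\|\mathbf 1-\sigma\|^2=4n_-+n_0.$$
The court gives $Q_1\le8$. The largest club that fits has $\ell\le\sqrt N$ and $n_0\le2\ell+1$, which gives the undirected upper bound. The undirected lower bound is Lemma 7.4(1).

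It remains to show that 8 is sharp. Suppose $Q_1\le8$, and put $y=P\mathbf 1$. For every $i$,
$$\sum_{j\in N(i)}y_j=s_i\le8.$$
Fix $\varepsilon\in(0,1)$. Call $j$ *heavy* if $|y_j|>\varepsilon$, and *light* otherwise. There are at most $8/\varepsilon^2$ heavy agents, and together they hear at most $64/\varepsilon^2$ agents.

For larger $N$, some agent is heard by no heavy agent. She is light, and by strong connectedness she is heard by another light agent $i$. So $N(i)$ has at least two light members. If it has $h$ heavy members, their entries sum to at least $h+2(1-\varepsilon)$. Thus $h\ge1$, and Cauchy–Schwarz gives
$$Q_1\ge\frac{\big(h+2(1-\varepsilon)\big)^2}{h}\ge8(1-\varepsilon).\qquad∎$$

On the court, no agent hears more than three others, and no one makes a mistake in the first round. Nevertheless, once the private signals are forgotten, no later reasoning can recover more than eight of them.

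On undirected networks, the two bounds used in Lemma 7.4(1) are attained by familiar heuristics. Imitating the most confident first-round belief yields $\Delta$ signals, and DeGroot averaging yields $(\sum_is_i)^2/\sum_is_i^2$. The better of the two is therefore worst-case optimal among protocols without recall, up to a constant factor.
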